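\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{A Distributed Mechanism for Unicast and Multicast Networks in Which Every Pure Nash Equilibrium Is Efficient and Strong}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distributed mechanism, an agent's rate and tax are computed from her own message and those of her neighbors in a message-exchange network. Such mechanisms rely on neighbors to police one another, which exposes them to collusion.

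We consider unicast and multirate multicast rate allocation among two or more agents with quasi-linear utilities and increasing, strictly concave, $C^2$ valuations. For every connected undirected message-exchange network, we construct a continuous distributed mechanism whose pure Nash equilibria exist and are all efficient, individually rational, exactly budget balanced and strong. A coalition that leaves out at least one agent cannot gain even with side payments. No message profile produces a deficit. This strengthens the main theorems of Heydaribeni and Anastasopoulos and, under their assumptions, needs no larger total message dimension.

We also establish limits. When link capacities differ by a factor of less than two, side payments among all agents can be resisted as well if and only if every two agents who compete for a link are neighbors. For a single unicast link, our guarantee against side payments cannot be met by any $C^\infty$ mechanism with finite-dimensional messages. Nor can it be met with exact budget balance at all profiles when the message-exchange network is incomplete.
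\end{abstract}

\section{Introduction}

Sharing link capacity efficiently requires knowledge of how much each user values her data rate. Users hold this information privately and act in their own interest. Mechanism design responds by specifying messages, allocations and taxes so that the Nash equilibria (NE) of the resulting game maximize social welfare.

Distributed mechanism design adds a communication constraint: an agent's allocation and tax may depend only on messages from her neighborhood in a given graph. Heydaribeni and Anastasopoulos~\cite{HA} solved this problem for the unicast transmission protocol (UTP) and the multirate multicast transmission protocol (MMTP). Their Theorems~1 and~2 give full implementation in NE, individual rationality and weak budget balance.

Those theorems concern deviations by one agent. Yet an agent's price is set by her neighbors, who are the very agents with whom she can make a deal. In Section~\ref{sec:ex} we give an instance of the mechanism of~\cite{HA} in which every NE is upset by two neighbors, both of whom gain.

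Locality makes this weakness hard to remove. A coalition containing an agent and all her neighbors controls everything that her allocation and tax functions can see. It can show her a network in which capacity is almost free, and no outsider observes her message. The value of the capacity taken in this way has no bound known to the designer.

This paper shows that collusion can nevertheless be deterred on every connected graph, including a path. For the valuations considered in~\cite{HA}, we give one continuous distributed mechanism for UTP and MMTP with the following properties.
\begin{enumerate}
\item Pure NE exist, and all are efficient and individually rational.
\item Every pure NE is a strong equilibrium.
\item No coalition that omits at least one agent can raise its total utility at a pure NE, so side payments do not help it.
\item Taxes sum to zero at every pure NE and to a nonnegative amount at every message profile.
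\item Neither of the two structural assumptions that~\cite{HA} places on the message tree is needed. Where the mechanisms of~\cite{HA} apply, our total message dimension is no larger.
\end{enumerate}
Properties (b) and (c) are the main contribution, and they rest on two devices. First, each agent quotes one extra number, a price ceiling, which sets the fines of her neighbors. A single outsider anchors the ceilings of a whole coalition. Second, an agent who commits more capacity than she has bought loses a fraction of both her rate and her subsidy. This loss scales with the true prices even if everybody misquotes them.

\subsection{Relevant Literature}

The closest work is~\cite{HA}, from which we take the model, the use of neighbors' quotes as prices, and the aggregation of demand along a tree. Sinha and Anastasopoulos~\cite{SA} give distributed mechanisms for private and public goods, with learning guarantees under curvature bounds. Wei and Anastasopoulos~\cite{WA} give one for energy communities. Both balance the budget at NE, so that property alone is not new. Garjani, Shokri and Kebriaei~\cite{GSK} design dynamically stable mechanisms run by a central manager; their term ``strong Nash implementation'' means that all NE are efficient. The incentive guarantees in all these works are unilateral.

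Strong equilibrium is due to Aumann~\cite{Au}. Simultaneous implementation in Nash and strong equilibria was obtained for Walrasian allocations by Schmeidler~\cite{Sc}, and with continuous mechanisms by Peleg~\cite{Pe} for constrained Walrasian allocations and by Tian~\cite{Ti} for Lindahl allocations. These mechanisms read all messages centrally. Side payments are studied by Schummer~\cite{Sch}, who proves impossibility results for direct rules, and by Safronov~\cite{Sa} in a centralized Bayesian setting. We know of no earlier mechanism with properties (a) and (b), or (a) and (c), under the locality constraint of~\cite{HA}.

Several of our tools are classical. Keeping an agent from setting her own price goes back to Hurwicz~\cite{Hu}. Summing budget inequalities over a coalition is the usual proof that competitive allocations lie in the core. Our fines are exact penalties in the sense of~\cite{Za}. Section~\ref{sec:lim} uses Maskin's monotonicity argument~\cite{Ma} and a rationing device in the spirit of Postlewaite and Wettstein~\cite{PW}.

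Section~\ref{sec:model} gives the model, Section~\ref{sec:mech} the mechanism and Section~\ref{sec:ex} an example. The main theorem is in Section~\ref{sec:prop} and its limits are in Section~\ref{sec:lim}. Section~\ref{sec:disc} counts messages and concludes. The lemmas are proved in the Appendix.

\section{Model}\label{sec:model}

The agents are $\cN=\{1,\dots,N\}$ with $N\ge2$, and the links are $\cL=\{1,\dots,L\}$. Link $l$ has capacity $c^l>0$ and at least one user. Agent $i$ has a fixed nonempty route $\cL_i\subseteq\cL$ with $L_i$ links. We write $\bar c_i=\min_{l\in\cL_i}c^l$ and $c_{\min}=\min_l c^l$.

The valuation $v_i$ is unknown to the designer. It lies in the set $\mathcal V_0$ of increasing, strictly concave, twice continuously differentiable functions $\R_+\to\R$.

\subsection{Transmission Protocols}

Under MMTP the agents are partitioned into groups $\cG_k$ by source. Let $\cG_k^l$ be the members of group $k$ who use link $l$, and let $\cK^l$ be the set of the $K^l$ groups present on $l$. A group loads a link with the largest rate of its members there. The designer wants the unique solution $x^*$ of
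\begin{equation}\label{eq:num}
W^*=\max_{x\in\cX}\sum_{i\in\cN}v_i(x_i),\qquad
\cX=\Big\{x\in\R_+^N:\ \sum_{k\in\cK^l}\max_{i\in\cG_k^l}x_i\le c^l\quad\forall l\in\cL\Big\}.
\end{equation}
UTP is the case of singleton groups, so we treat the two protocols together.

\subsection{Equilibria and Coalitions}

A mechanism consists of message sets $\cM_i$, allocation functions $\hat x_i:\cM\to\R_+$ and tax functions $\hat t_i:\cM\to\R$, where $\cM=\prod_i\cM_i$. Utilities are $\hat u_i(m)=v_i(\hat x_i(m))-\hat t_i(m)$. As in~\cite{HA}, NE means pure Nash equilibrium, and $\hat x(m)$ may lie outside $\cX$ off equilibrium. A mechanism \emph{fully implements} \eqref{eq:num} if, for every $v\in\mathcal V_0^N$, an NE exists and every NE yields $x^*$.

A coalition is a nonempty set $S\subseteq\cN$. An \emph{$S$-deviation} from $m^*$ is a profile $m$ with $m_j=m_j^*$ for all $j\notin S$. The profile $m^*$ is a \emph{strong equilibrium} if there is no $S$ and no $S$-deviation that makes all members of $S$ weakly better off and one strictly better off. It \emph{resists side payments in $S$} if every $S$-deviation satisfies
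\[
\sum_{i\in S}\hat u_i(m)\le\sum_{i\in S}\hat u_i(m^*).
\]

\section{Distributed Mechanism}\label{sec:mech}

\subsection{Message-Exchange Network}

The message-exchange network is any connected undirected graph on $\cN$, and $\cN(i)$ denotes the neighbors of $i$. A mechanism is \emph{distributed} if $\hat x_i$ and $\hat t_i$ depend only on the messages of $\{i\}\cup\cN(i)$.

Fix a spanning tree $\cT$. For $k\in\cK^l$, let $\cT_k^l$ be the smallest subtree of $\cT$ containing $\cG_k^l$, rooted at any member of $\cG_k^l$. The root will buy capacity on $l$ for the group, and access to the stream will be resold down the subtree.

A \emph{plan} $y_i=(x_i,b_i)$ of agent $i$ consists of a demand $x_i\in[0,\bar c_i]$ and a stream rate $b_i^{k,l}\ge0$ for each $(k,l)$ with $i\in\cT_k^l$. We require $b_i^{k,l}\ge x_i$ when $i\in\cG_k^l$. If $\cT_k^l=\{i\}$, then $b_i^{k,l}$ is only another name for $x_i$. The set $\cY_i$ of plans is a convex polyhedron containing $0$.

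There are two kinds of \emph{markets}. Each market $h$ has a set of traders $\cA^h$ with affine net demands $g_i^h(y_i)$.
\begin{itemize}
\item Each link $l$ has a \emph{link market} $h=l$, with $\cA^l=\cN$ and
\[
g_i^l(y_i)=\sum_{k:\ i\text{ is the root of }\cT_k^l}b_i^{k,l}-\frac{c^l}{N}.
\]
\item Each non-root $j\in\cT_k^l$, with parent $i$, has a \emph{stream market} $h=(k,l,j)$, with $\cA^h=\{i,j\}$, $g_j^h=b_j^{k,l}$ and $g_i^h=-b_i^{k,l}$.
\end{itemize}
Let $\cH_i$ be the set of markets in which $i$ trades, and let $G^h(y)=\sum_{i\in\cA^h}g_i^h(y_i)$.

Every trader $i$ in market $h$ has a \emph{supplier} $\phi^h(i)\in\cN(i)$. In a stream market the two traders supply each other. For the link markets, fix one edge of $\cT$. Its endpoints supply each other, and every other agent is supplied by the next vertex on her path in $\cT$ to that edge. In both cases the edges $\{i,\phi^h(i)\}$ connect $\cA^h$. The \emph{customers} of $i$ are $\cI_i^h=\{j\in\cA^h:\phi^h(j)=i\}$.

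\subsection{Message Components}

Agent $i$ sends $m_i=(y_i,n_i,p_i,r_i)$, as listed in Table~\ref{tab}. Under UTP a plan is just a demand, and there are no stream markets.

\begin{table}[ht]
\caption{Message components of agent $i$}\label{tab}
\centering
\begin{tabular}{ccl}
\hline\hline
Component & Range & Meaning\\ \hline
$y_i$ & $\cY_i$ & Demand and stream rates\\
$n_i^h$, $h\in\cH_i$ & $\R$ & Order placed with $\phi^h(i)$, negative for a sale\\
$p_i^h$, $h\in\cH_i$ & $\R_+$ & Price quoted for market $h$\\
$r_i$ & $\R_+$ & Ceiling on all prices in the network\\ \hline
\end{tabular}
\end{table}

\subsection{Allocation Functions}

An agent's order should cover her own net demand and her customers' orders. Her \emph{excess} in market $h$ and her total \emph{shortfall} are
\begin{equation}\label{eq:e}
e_i^h=g_i^h(y_i)+\sum_{j\in\cI_i^h}n_j^h-n_i^h,\qquad
d_i=\sum_{h\in\cH_i}\max\{e_i^h,0\}.
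\end{equation}
Each order appears once with each sign, so at every profile
\begin{equation}\label{eq:sum}
\sum_{i\in\cA^h}e_i^h=G^h(y).
\end{equation}
With $\kappa=N/c_{\min}$, the allocation is
\begin{equation}\label{eq:x}
\hat x_i(m)=\theta_i x_i,\qquad \theta_i=\frac1{1+\kappa d_i}.
\end{equation}

\subsection{Tax Functions}

In market $h$ agent $i$ is charged
\begin{equation}\label{eq:tau}
\tau_i^h=p^h_{\phi^h(i)}n_i^h
-\sum_{j\in\cI_i^h}\min\{p_i^hn_j^h,\ p_j^hn_j^h\}
+\Big(1+\sum_{j\in\cI_i^h}|n_j^h|\Big)\big|p_i^h-p^h_{\phi^h(i)}\big|.
\end{equation}
Thus she buys at her supplier's quote. For a customer's order she is credited at whichever of their two quotes is worse for her. The last term induces her to copy her supplier's quote.

Her fine rate is
\[
\bar r_i=\max\Big\{\max_{j\in\cN(i)}r_j,\ \max_{h\in\cH_i}p^h_{\phi^h(i)}\Big\},
\]
which does not depend on $m_i$. Her \emph{nominal tax} $t_i$ and her actual tax are
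\begin{equation}\label{eq:t}
t_i=\sum_{h\in\cH_i}\tau_i^h+\bar r_id_i+N\big(d_i^2+(r_i-\bar r_i)^2\big),
\qquad \hat t_i(m)=\max\{t_i,\ \theta_it_i\}.
\end{equation}
A positive nominal tax is paid in full, while a subsidy shrinks by the same factor as the rate. Consequently
\begin{equation}\label{eq:nom}
\hat u_i(m)\le v_i(x_i)-t_i,\qquad\text{with equality if }d_i=0.
\end{equation}

\section{A Concrete Example with UTP}\label{sec:ex}

Three agents share one link of capacity $1$ and exchange messages on the path $2-1-3$. Let $v_i(x)=(6+i)\ln(1+x)$. Then $x^*=(\frac16,\frac13,\frac12)$, and the multiplier of the capacity constraint is $6$.

At every NE of the UTP mechanism of~\cite{HA}, the allocation is $x^*$ and all agents quote the price $6$. With a single link, prices enter that mechanism only through the tax terms $\bar p_{-i}\hat x_i+(p_i-\bar p_{-i})^2$, where $\bar p_{-i}$ is the mean quote of the neighbors of $i$. Suppose agents $1$ and $3$ both lower their quotes by $\delta\in(0,\frac13)$. Agent $3$ gains $\delta/2$ and agent $1$ gains $\delta/12-\delta^2/4>0$. Hence none of these equilibria is strong.

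In our mechanism, let agents $1$ and $2$ supply each other and let agent $1$ supply agent $3$. One NE has demands $x^*$, orders $(0,0,\frac16)$, and all prices and ceilings equal to $6$. The taxes are $(-1,0,1)$. The same joint price cut now saves agent $3$ the amount $\delta/6$. Agent $1$ loses that revenue and also pays a penalty of $7\delta/6$. No side payment can make both of them accept the deal.

\section{Mechanism Properties}\label{sec:prop}

\begin{fact}\label{fact}
The mechanism \eqref{eq:x}, \eqref{eq:t} is distributed and continuous.
\end{fact}

Indeed, suppliers and customers are neighbors, and every operation in the definitions is continuous.

\begin{theorem}[Full Implementation, Budget Balance and Resistance to Coalitions]\label{th:main}
Consider UTP or MMTP with $N\ge2$, any connected message-exchange network and any $v\in\mathcal V_0^N$. The induced game has infinitely many NE, and $\sum_i\hat t_i(m)\ge0$ for all $m\in\cM$. Every NE $m^*$ has the following properties.
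\begin{enumerate}
\item $\hat x(m^*)=x^*$, $\sum_i\hat t_i(m^*)=0$, and $\hat u_i(m^*)\ge v_i(0)$ for all $i$.
\item $m^*$ is a strong equilibrium.
\item $m^*$ resists side payments in every coalition $S\ne\cN$. A deviation $m$ by all agents can raise their total utility only if $\hat x(m)\notin\cX$.
\end{enumerate}
\end{theorem}

Strong equilibria are NE, so the two sets coincide in this game. The proof first identifies the NE with competitive equilibria of the markets. It then values each deviation at the competitive prices.

A pair $(y^*,\lambda)$, with $y_i^*\in\cY_i$ and $\lambda^h\ge0$, is a \emph{competitive equilibrium} if $G^h(y^*)\le0$ and $\lambda^hG^h(y^*)=0$ for all $h$, and each $y_i^*$ attains
\begin{equation}\label{eq:U}
U_i=\max_{y_i\in\cY_i}\Big\{v_i(x_i)-\sum_{h\in\cH_i}\lambda^hg_i^h(y_i)\Big\}.
\end{equation}
Let $w=\frac1N\sum_{l\in\cL}\lambda^lc^l$ be the value of one agent's share of the capacities.

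\begin{lemma}[Competitive Equilibria]\label{lem:ce}
A competitive equilibrium exists. In every competitive equilibrium the demands equal $x^*$, $\sum_iU_i=W^*$, $U_i\ge v_i(0)+w$ for all $i$, and $\lambda^h\le\kappa w$ for all $h$.
\end{lemma}

\begin{lemma}[No Deficit]\label{lem:def}
At every profile, $\sum_i\hat t_i\ge\sum_it_i\ge0$.
\end{lemma}

Call a message profile \emph{competitive} if its plans form a competitive equilibrium with some $\lambda$ and, for some $\rho\ge\max_h\lambda^h$,
\begin{equation}\label{eq:cp}
p_i^h=\lambda^h,\qquad r_i=\rho,\qquad e_i^h\le0,\qquad\lambda^he_i^h=0
\qquad\forall i\in\cN,\ h\in\cH_i.
\end{equation}

\begin{lemma}[Necessary Conditions]\label{lem:nec}
Every NE is a competitive profile.
\end{lemma}

\begin{lemma}[Existence]\label{lem:ex}
There are infinitely many competitive profiles. At each of them $\hat x=x^*$, $\sum_i\hat t_i=0$, and $\hat u_i=U_i$ for all $i$.
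\end{lemma}

The next two lemmas are the heart of the proof. The first uses the ceilings, and the second uses the factor $\theta_i$.

\begin{lemma}[Proper Coalitions]\label{lem:proper}
Let $m$ be an $S$-deviation from a competitive profile, where $S\ne\cN$. Then, with the right side evaluated at $m$,
\[
\sum_{i\in S}\big(\hat u_i(m)-U_i\big)\le-\frac N2\sum_{i\in S}\big(d_i^2+(r_i-\bar r_i)^2\big).
\]
\end{lemma}

\begin{lemma}[Grand Coalition]\label{lem:grand}
Fix a competitive equilibrium. If a profile $m$ satisfies $\hat u_i(m)\ge U_i$ for all $i$, then $\hat u_i(m)=U_i$ for all $i$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Since $N\ge2$, Lemma~\ref{lem:proper} applies to single agents. With Lemma~\ref{lem:ex}, it shows that every competitive profile is an NE. Lemma~\ref{lem:nec} gives the converse. The existence of infinitely many NE and part (a) now follow from Lemmas~\ref{lem:ce} and~\ref{lem:ex}, and Lemma~\ref{lem:def} excludes deficits.

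Lemma~\ref{lem:proper} gives the first claim in (c). If $\hat x(m)\in\cX$, then Lemma~\ref{lem:def} yields $\sum_i\hat u_i(m)\le W^*=\sum_iU_i$, which is the second claim. Part (b) follows from (c) when $S\ne\cN$, and from Lemma~\ref{lem:grand} when $S=\cN$.
\end{IEEEproof}

\section{Limits of Resistance to Side Payments}\label{sec:lim}

Theorem~\ref{th:main}(c) makes an exception for the coalition of all agents. The mechanism also has kinks, and it may collect a surplus off equilibrium. None of these features can be removed in general.

Call two agents \emph{rivals} if they share a link and belong to different groups.

\begin{theorem}[Side Payments Among All Agents]\label{th:all}
Consider UTP or MMTP with a connected message-exchange network.
\begin{enumerate}
\item If every two rivals are neighbors, there is a continuous distributed mechanism with all the properties in Theorem~\ref{th:main} whose NE also resist side payments in $\cN$. It uses one more number per agent.
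\item Suppose two rivals $a,b$ are not neighbors and share a link $l$ with $\bar c_a+\bar c_b>c^l$. Then no distributed mechanism fully implements \eqref{eq:num} and has, for every $v$, an NE with $\sum_i\hat t_i\ge0$ that resists side payments in $\cN$.
\end{enumerate}
In particular, the condition in (a) is necessary and sufficient when $\max_lc^l<2c_{\min}$.
\end{theorem}

Call a mechanism \emph{smooth} if each $\cM_i$ is a finite union of finite-dimensional smooth manifolds, such as the open faces of an orthant, and all $\hat x_i,\hat t_i$ are $C^\infty$ on each product of these pieces.

\begin{theorem}[Kinks Are Necessary]\label{th:smooth}
Consider UTP with one link. For every smooth mechanism, distributed or not, there is $v\in\mathcal V_0^N$ for which no efficient NE resists side payments in all pairs of agents.
\end{theorem}

\begin{theorem}[Exact Balance Cannot Hold Everywhere]\label{th:bal}
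Consider UTP with one link, and suppose $S=\{a\}\cup\cN(a)\ne\cN$ for some agent $a$. Let a distributed mechanism fully implement \eqref{eq:num} with $\sum_i\hat t_i(m)=0$ for all $m$. Then there is $v\in\mathcal V_0^N$ for which no NE resists side payments in $S$.
\end{theorem}

On a tree with $N\ge3$, the coalition in Theorem~\ref{th:bal} can be a leaf and her neighbor.

For the proofs, call $(l,Q)$ a \emph{transversal} if $Q$ consists of one member of $\cG_k^l$ for each $k\in\cK^l$. Then $\cX$ is the set of $x\ge0$ with $\sum_{i\in Q}x_i\le c^l$ for all transversals. A point of $\cX$ is \emph{maximal} if no other point of $\cX$ is coordinatewise at least as large.

\begin{lemma}[Upward Deviations]\label{lem:up}
Let a mechanism fully implement \eqref{eq:num}, and let $x^\circ\in\cX$ be maximal with $x_a^\circ<\bar c_a$. There is $v\in\mathcal V_0^N$ with $x^*=x^\circ$ such that, at every NE for $v$, agent $a$ can strictly raise $\hat x_a$ by changing only her own message.
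\end{lemma}

\begin{lemma}[A Null Set]\label{lem:sard}
Let $X,T,\Lambda$ be real $C^\infty$ functions on a finite-dimensional, second countable manifold. Let $C$ be the set of points at which $dT=\Lambda\,dX$. Then $(X,\Lambda)(C)$ has Lebesgue measure zero in $\R^2$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:all}]
(a) Add a priority $s_i\ge1$ to each message. Fix a transversal $(l,Q)$ and $j\in Q$. Serve $j$ first and the rest of $Q$ in index order, giving each agent the smaller of her demand and what remains of $c^l$. Let $\xi_i^{l,Q,j}$ be the amount that $i$ receives. Keep the taxes \eqref{eq:t} and allocate
\[
\tilde x_i=\min\Big\{\hat x_i(m),\ \min_{(l,Q):\,i\in Q}\frac{\sum_{j\in Q}s_j\,\xi_i^{l,Q,j}}{\sum_{j\in Q}s_j}\Big\}.
\]
This rule is continuous. It is distributed because the members of $Q$ are pairwise rivals. Each order of service respects $c^l$, so $\tilde x\in\cX$ at every profile.

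The new utilities satisfy $\tilde u_i\le\hat u_i$, and the outcomes of the two mechanisms agree when the vector of demands lies in $\cX$. Also $\xi_i^{l,Q,i}=x_i$, because $x_i\le\bar c_i\le c^l$. Hence $\tilde u_i\to\hat u_i$ as $s_i\to\infty$ with everything else fixed. If $(m,s)$ is an NE of the new game, it follows that
\[
\hat u_i(m)\ge\tilde u_i(m,s)\ge\hat u_i(m_i',m_{-i})\qquad\forall i,\ \forall m_i'\in\cM_i,
\]
so $m$ is an NE of the original game.

Conversely, let $m$ be an NE of the original game and let $s$ be arbitrary. The outcome at $(m,s)$ is unchanged, and no deviation pays anyone more than before. So $(m,s)$ is an NE and inherits the guarantees of Theorem~\ref{th:main}. Finally, feasibility and Lemma~\ref{lem:def} give $\sum_i\tilde u_i\le W^*$ at all profiles, so side payments in $\cN$ are resisted.

(b) Suppose such a mechanism exists. We first show that $\hat x(m)\in\cX$ for all $m$. Otherwise $\sum_{i\in Q}\hat x_i(m)=c^{l'}+\gamma$ for some $m$, some transversal $(l',Q)$ and some $\gamma>0$. Take
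\[
v_i(x)=\alpha\big(\mathbf 1_{\{i\in Q\}}\,x+\beta\ln(1+x)\big),
\]
with $\alpha,\beta>0$ and $\beta\sum_i\ln(1+\bar c_i)\le\gamma/2$. At an NE with nonnegative total tax, total utility is at most $W^*\le\alpha(c^{l'}+\gamma/2)$. At $m$ it is at least $\alpha(c^{l'}+\gamma)-\sum_i\hat t_i(m)$. The latter is larger for large $\alpha$, a contradiction.

We may take $l$ to have the least capacity among the links shared by $a$ and $b$. The vector with $x_b=\bar c_b$, $x_a=c^l-\bar c_b<\bar c_a$ and zeros elsewhere is then feasible. Raise it to a maximal point $x^\circ$. Coordinates $a$ and $b$ do not change, since $x_a+x_b\le c^l$ on $\cX$. By Lemma~\ref{lem:up}, agent $a$ can raise her rate from an NE with allocation $x^\circ$. The rate of her non-neighbor $b$ stays fixed. Link $l$ is then overloaded, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:smooth}]
Let the capacity be $c$. For $(\xi,\lambda)\in(0,c)\times(0,\infty)$, put $x_1^*=\xi$ and $x_j^*=(c-\xi)/(N-1)$ for $j\ne1$. This allocation is efficient for $v_i(x)=\lambda(1+x_i^*)\ln(1+x)$, and $v_1'(\xi)=\lambda$.

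Suppose an efficient NE $m^*$ for these valuations resists side payments in all pairs. It lies in a product $\Phi=\prod_j\Phi_j$ of smooth pieces. The derivative of $\hat u_j$ along $\Phi_j$ vanishes at $m^*$ for every $j$. For $j\ne1$, so does the derivative of $\hat u_1+\hat u_j$ along $\Phi_j$. Thus $d\hat u_1=0$ at $m^*$ on $\Phi$, that is, $d\hat t_1=\lambda\,d\hat x_1$. Moreover $\hat x_1(m^*)=\xi$.

Apply Lemma~\ref{lem:sard} on $\Phi\times\R$, with $X=\hat x_1$, $T=\hat t_1$ and $\Lambda$ the last coordinate. It places $(\xi,\lambda)$ in a null set determined by the mechanism and $\Phi$. There are finitely many $\Phi$, so almost every $(\xi,\lambda)$ admits no such $m^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:bal}]
Choose $b\notin S$, and let $x^\circ$ give the whole capacity to $b$. Take $v$ from Lemma~\ref{lem:up} and any NE for $v$. Let $a$ change her message so as to obtain a positive rate. Taxes outside $S$ do not change, so exact balance keeps the total tax of $S$ fixed. All members of $S$ had rate zero, so none loses any rate. The total utility of $S$ therefore rises strictly.
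\end{IEEEproof}

\section{Discussion and Conclusion}\label{sec:disc}

Under UTP every agent sends $2L+2$ numbers, whatever her degree. The UTP mechanism of~\cite{HA} uses $2N+2L(N-1)+\sum_iL_i$ numbers in total. That paper assumes at least two users per link, so $\sum_iL_i\ge2L$ and its total is at least ours.

Under MMTP a subtree $\cT_k^l$ with $q\ge2$ vertices adds $q$ stream rates and $4(q-1)$ orders and prices. The total dimension is therefore at most
\[
N(2L+2)+5\sum_{l}\sum_{k\in\cK^l}|\cT_k^l|\ \le\ N\Big(2L+2+5\sum_lK^l\Big),
\]
which is linear in $N$ for fixed numbers of links and groups. Assumption~2 of~\cite{HA} requires each $\cG_k^l$ to form a star in the message tree. In that case $\sum_{l,k}|\cT_k^l|=\sum_iL_i$, and our total is below the $2N+2L(N-1)+6\sum_iL_i+2\sum_lK^l$ numbers used there.

Resistance to coalitions thus needs no more message components than the mechanisms of~\cite{HA}. We do not retain their strict concavity of utilities in an agent's own message. If $\theta_i$ is replaced by $1$, utilities are concave in the own message, and the same proofs give all of Theorem~\ref{th:main} except part (b) for $S=\cN$. We make no claim about mixed equilibria or about learning dynamics. Combining the present guarantees with convergence of the kind proved in~\cite{SA} is left open.

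\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:ce}}

Suppose the plans $y$ satisfy $G^h(y)\le0$ for all $h$. The stream markets force $b^{k,l}$ to be nonincreasing down $\cT_k^l$. The stream rate of the root is thus at least $\max_{i\in\cG_k^l}x_i$, and the link markets give $x\in\cX$. Conversely, any $x\in\cX$ extends to such plans by setting $b_j^{k,l}=\max_{i\in\cG_k^l}x_i$ for all $j\in\cT_k^l$.

Hence maximizing $\sum_iv_i(x_i)$ over plans with all $G^h\le0$ is equivalent to \eqref{eq:num}, and the maximum is attained. The objective is concave and differentiable, and the constraints are affine, so KKT multipliers exist. The multipliers of the constraints $G^h\le0$ form a competitive equilibrium with any maximizer. Indeed, the remaining KKT conditions are those of the concave problems \eqref{eq:U}.

Now take any competitive equilibrium. All plans with $G^h(y)\le0$ for every $h$ satisfy
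\[
\sum_iv_i(x_i)\le\sum_iv_i(x_i)-\sum_h\lambda^hG^h(y)\le\sum_iU_i,
\]
with equality at $y^*$. So the demands in $y^*$ equal $x^*$, and $\sum_iU_i=W^*$. Taking $y_i=0$ in \eqref{eq:U} gives $U_i\ge v_i(0)+w$.

For a link market, $\lambda^l\le Nw/c^l\le\kappa w$. If $|\cT_k^l|\ge2$, each $b_i^{k,l}$ can be raised without bound inside $\cY_i$. Its net unit cost in \eqref{eq:U} must therefore be nonnegative. That is, the sum of $\lambda^{(k,l,j)}$ over the children $j$ of $i$ is at most $\lambda^l$ if $i$ is the root, and at most $\lambda^{(k,l,i)}$ otherwise. Induction from the root gives $\lambda^{(k,l,j)}\le\lambda^l\le\kappa w$.

\subsection{Proof of Lemma~\ref{lem:def}}

Fix a market and omit its index. Drop the last term of \eqref{eq:tau} and group the others by order:
\[
\sum_i\tau_i\ge\sum_j\big(p_{\phi(j)}n_j-\min\{p_{\phi(j)}n_j,\ p_jn_j\}\big)\ge0.
\]
The other terms of $t_i$ are nonnegative, and $\hat t_i\ge t_i$.

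\subsection{Proof of Lemma~\ref{lem:nec}}

Let $m$ be an NE, and suppose $d_i>0$. Agent $i$ can raise each $n_i^h$ by $\max\{e_i^h,0\}$. This costs at most $\bar r_id_i$ and removes the fine $\bar r_id_i+Nd_i^2$. Her new shortfall is zero, so by \eqref{eq:nom} her utility rises strictly. Hence $d_i=0$ for all $i$. The deviations considered below keep the deviator's shortfall at zero, so \eqref{eq:nom} holds with equality.

The second term of \eqref{eq:tau} is Lipschitz in $p_i^h$ with constant $\sum_{j\in\cI_i^h}|n_j^h|$. Moving $p_i^h$ to $p^h_{\phi^h(i)}$ therefore saves at least $|p_i^h-p^h_{\phi^h(i)}|$, so these two quotes are equal. Since supplier edges connect $\cA^h$, all traders in $h$ quote one price $\lambda^h$.

Optimality of $r_i$ gives $r_i=\bar r_i\ge r_j$ for all $j\in\cN(i)$. The graph is connected and undirected, so all ceilings have one value $\rho$. The definition of $\bar r_i$ gives $\rho\ge\lambda^h$ for every $h$.

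By changing $(y_i,n_i)$, agent $i$ can obtain any plan together with any excesses $e_i^h\le0$. Her utility is then
\[
v_i(x_i)-\sum_{h\in\cH_i}\lambda^hg_i^h(y_i)+\sum_{h\in\cH_i}\lambda^he_i^h.
\]
At an NE, therefore, her plan attains \eqref{eq:U} and $\lambda^he_i^h=0$. Finally, \eqref{eq:sum} gives $G^h(y)\le0$ and $\lambda^hG^h(y)=0$.

\subsection{Proof of Lemma~\ref{lem:ex}}

Take a competitive equilibrium and a market $h$. The linear map
\[
n^h\longmapsto\Big(n_i^h-\sum_{j\in\cI_i^h}n_j^h\Big)_{i\in\cA^h}
\]
has as its columns the differences of unit vectors along the supplier edges. These edges connect $\cA^h$, so its range consists of all vectors with zero sum. We can thus choose orders with $e_i^h=G^h(y^*)/|\cA^h|$ for every $i\in\cA^h$. With prices $\lambda$ and any common ceiling $\rho\ge\max_h\lambda^h$, condition \eqref{eq:cp} holds. Varying $\rho$ gives infinitely many profiles.

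At any competitive profile, $d_i=0$ and $\bar r_i=r_i$. Hence $\hat x_i=x_i^*$ and $\hat t_i=\sum_{h\in\cH_i}\lambda^hg_i^h(y_i^*)$. It follows that $\hat u_i=U_i$ and $\sum_i\hat t_i=\sum_h\lambda^hG^h(y^*)=0$.

\subsection{Proof of Lemma~\ref{lem:proper}}

The quantities $\lambda$, $\rho$ and $U_i$ belong to the competitive profile, and all others are evaluated at $m$. Put $\varepsilon_i=|r_i-\bar r_i|$. By \eqref{eq:nom} and \eqref{eq:U},
\[
\hat u_i(m)-U_i\le\sum_{h\in\cH_i}\lambda^hg_i^h(y_i)-t_i.
\]
Substitute for $g_i^h$ from \eqref{eq:e}, and note that $\sum_h\lambda^he_i^h\le\rho d_i$. This gives
\begin{equation}\label{eq:split}
\hat u_i(m)-U_i\le\sum_{h\in\cH_i}\Big[\lambda^h\Big(n_i^h-\sum_{j\in\cI_i^h}n_j^h\Big)-\tau_i^h\Big]
+(\rho-\bar r_i)d_i-N(d_i^2+\varepsilon_i^2).
\end{equation}

\emph{Gains from trade.} Fix a market and omit its index. Sum the bracket over the traders in $S$, and drop the nonnegative last term of $\tau_i$. The order $n_j$, placed with $i=\phi(j)$, contributes
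\[
\mathbf 1_{\{j\in S\}}(\lambda-p_i)n_j+\mathbf 1_{\{i\in S\}}\big(\min\{p_in_j,\ p_jn_j\}-\lambda n_j\big).
\]
If both agents are in $S$, this equals $\min\{p_in_j,p_jn_j\}-p_in_j\le0$. If only $j$ is in $S$, then $p_i=\lambda$ and the contribution is zero. If only $i$ is in $S$, then $p_j=\lambda$ and it is at most zero. If neither is in $S$, it is zero. So the brackets in \eqref{eq:split} have a nonpositive sum over $S$.

\emph{Gains from shortfalls.} For $i\in S$, take a shortest path $i=i_0,i_1,\dots,i_q$ to $\cN\setminus S$. It exists because $S\ne\cN$. For $1\le s<q$, the vertex $i_s$ lies in $S$ and
\[
\bar r_{i_{s-1}}\ge r_{i_s}\ge\bar r_{i_s}-\varepsilon_{i_s}.
\]
Also $\bar r_{i_{q-1}}\ge r_{i_q}=\rho$. Chaining these inequalities gives $\rho-\bar r_i\le\sum_{j\in S}\varepsilon_j$. Therefore
\[
\sum_{i\in S}(\rho-\bar r_i)d_i\le\sum_{i,j\in S}d_i\varepsilon_j
\le\sum_{i,j\in S}\frac{d_i^2+\varepsilon_j^2}{2}
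\le\frac N2\sum_{i\in S}(d_i^2+\varepsilon_i^2).
\]
Summing \eqref{eq:split} over $S$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:grand}}

Every agent trades in every link market. Hence $\sum_{h\in\cH_i}\lambda^hg_i^h(y_i)=\ell_i(y_i)-w$ for a linear function $\ell_i$. The plan $\theta_iy_i$ lies in $\cY_i$, so \eqref{eq:U} gives
\[
v_i(\theta_ix_i)\le U_i+\theta_i\ell_i(y_i)-w.
\]
Put $\Delta_i=\hat u_i(m)-U_i\ge0$. Since $\hat t_i\ge\theta_it_i$, we obtain $\Delta_i\le\theta_i(\ell_i(y_i)-t_i)-w$. Dividing by $\theta_i$,
\begin{equation}\label{eq:low}
\ell_i(y_i)-t_i\ge(1+\kappa d_i)(w+\Delta_i)\ge w+\kappa wd_i+\Delta_i.
\end{equation}
On the other hand, Lemma~\ref{lem:def}, equation \eqref{eq:sum} and the bounds $0\le\lambda^h\le\kappa w$ give
\[
\sum_i\big(\ell_i(y_i)-t_i\big)\le Nw+\sum_h\lambda^hG^h(y)\le Nw+\kappa w\sum_id_i.
\]
Comparison with the sum of \eqref{eq:low} yields $\sum_i\Delta_i\le0$. So every $\Delta_i$ is zero.

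\subsection{Proof of Lemma~\ref{lem:up}}

Let $\omega_i$ be the number of transversals that contain $i$ and whose inequality is tight at $x^\circ$. Maximality gives $\omega_i\ge1$. For $v_i(x)=\omega_i(1+x_i^\circ)\ln(1+x)$, the point $x^\circ$ satisfies the KKT conditions with multiplier $1$ on each tight transversal. Hence $x^*=x^\circ$.

Let $m^*$ be an NE for $v$, and suppose no unilateral deviation of $a$ raises her rate. For each deviation $m$ of agent $a$ and each $\alpha\ge1$,
\[
\alpha\big(v_a(\hat x_a(m))-v_a(x_a^\circ)\big)\le v_a(\hat x_a(m))-v_a(x_a^\circ)\le\hat t_a(m)-\hat t_a(m^*).
\]
So $m^*$ remains an NE when $v_a$ is replaced by $\alpha v_a$. But for large $\alpha$, giving $\bar c_a$ to $a$ and zero to the others is feasible and has greater welfare than $x^\circ$. This contradicts full implementation.

\subsection{Proof of Lemma~\ref{lem:sard}}

We use Sard's theorem~\cite{Sard} in the following form: a $C^\infty$ map from an open subset of a Euclidean space to $\R^2$ sends the points at which its differential has rank less than two to a null set.

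We argue by induction on the dimension. A manifold of dimension zero is countable, so the claim holds. In positive dimension it suffices to work in one of countably many charts, where we write
\[
dT-\Lambda\,dX=\sum_sf_s\,dz_s.
\]
All the $f_s$ vanish on $C$.

Consider first the points of $C$ at which every $df_s$ vanishes. Taking the exterior derivative of the identity above gives $dX\wedge d\Lambda=0$ at these points. The map $(X,\Lambda)$ has rank less than two there, so their image is null.

Every other point of $C$ lies in one of the hypersurfaces $\{f_s=0,\ df_s\ne0\}$. The equality $dT=\Lambda\,dX$ at that point survives restriction to the hypersurface. By the induction hypothesis, these points also have a null image.

\end{document}
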